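\documentclass[leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\Re{\operatorname{Re}}
\def\cN{\mathcal N}
\def\cR{\mathcal R}

\title{The Variance of Deflation and Probing in Lattice QCD\\ with Dynamical Staggered Quarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Lattice QCD the trace of the inverse Dirac matrix is estimated by the Hutchinson method, accelerated by deflation and probing. Existing variance predictions assume random unitary singular vectors or a given decay of the inverse. We drop both assumptions and work with the distribution from which the matrices are drawn. Our setting is $SU(n)$ gauge theory on a four-dimensional torus whose side is a power of two, with the Wilson gauge action and two dynamical staggered fields of mass $m$. The matrix has order $N$, and $\rho$ denotes the mean diagonal entry of its inverse.

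First, we show at every coupling, mass and volume that the singular values alone determine the variance, up to an error of mean $O(N)$. This holds after deflating any number of the lowest singular triplets, both without probing and at the closing points of hierarchical probing. For comparison, the plain variance has mean $\rho N/m+O(N)$. When $m$ is of order $1/N$, the singular vectors with singular values $O(m)$ are delocalized and equidistributed in mean square.

Second, we find where the two techniques start to pay. Let $m\to0$ with $m\ge N^{-1/2}$, and suppose that $\rho$ stays bounded below, as we verify at strong coupling for $n\ge3$. Then any deflation of rank $o(mN)$, combined with randomly stratified probing with $s=o(m^{-2})$ colors, has asymptotically no smaller mean variance than $s$ plain samples. At every nonzero inverse coupling both thresholds are sharp. The second rests on a proof that the inverse has the diffusive root mean square range $m^{-1/2}$, where worst-case theory gives $1/m$.
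\end{abstract}

\section{Introduction}
Disconnected diagrams in Lattice QCD require $\Tr(A^{-1})$ for a Dirac matrix $A$ whose order $N$ rules out factorization. The standard tool is the Monte Carlo (MC) estimator $t(M)=z^HMz$ of Hutchinson \cite{Hut}. If the entries of $z$ are independent and uniform on $\{\pm1,\pm i\}$, it is unbiased and
\begin{equation}
\Var t(M)=\|M\|_F^2-\sum_l|M_{ll}|^2 .\label{eq:var}
\end{equation}

Two devices are used to lower this variance. Deflation subtracts a matrix of rank $k$ whose trace is computed exactly. Probing \cite{TS} uses an $N\times s$ matrix $\Psi=[\psi_1,\dots,\psi_s]$ with rows of unit norm, typically the indicator vectors of a coloring. With $\odot$ the elementwise product, it gives the unbiased estimator
\begin{equation}
t_\Psi(M)=\sum_{j=1}^s(z\odot\psi_j)^HM(z\odot\psi_j),\qquad
\Var t_\Psi(M)=\sum_{l\ne l'}|(\Psi\Psi^H)_{ll'}|^2|M_{ll'}|^2 .\label{eq:probe}
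\end{equation}
Hierarchical probing (HP) \cite{SLO} colors the sites by the cosets of nested sublattices.

Gambhir, Stathopoulos and Orginos \cite{GSO} observed that the deflated variance depends on the singular vectors in a complicated way. They assumed that these vectors form Haar unitary matrices and obtained a formula in the singular values alone, which agreed with their QCD data. They also measured a gain of about 60 from deflation and HP together, and suggested that the combination cures the growth of the cost at small quark mass. This leaves two questions. Is such a formula true for the Dirac matrix? And how large must $k$ and $s$ be as the mass falls and the volume grows?

Later work does not settle them. The bounds for Hutch++ \cite{MMMW} concern general matrices and do not see the lattice. Analyses of probing \cite{FRS,Pap} take the decay of the inverse as an input. For condition number $1/m$, the worst-case decay length is of order $1/m$ \cite{DMS}, which calls for $m^{-4}$ colors. The Haar assumption itself is not literally true for the low modes \cite{GLWW}. Physical arguments predict about $mN$ singular values of order $m$ \cite{BC}, which is the source of the volume problem of deflation \cite{Lus,RSO}. They also predict that quarks diffuse over a distance $m^{-1/2}$ \cite{GOR,JNPZ,OV}. These arguments are not proofs, and localized low modes could invalidate the second prediction \cite{Gio}.

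In this paper we analyze the estimators under the distribution of a dynamical simulation, whose density contains $\det(A)^2$. This factor makes the gauge field nonlocal, but it also gives strong control of $A^{-1}$. We treat two staggered fields with the Wilson gauge action, on tori whose side is a power of two.

Our first contribution proves the singular value formula of \cite{GSO} in this ensemble, up to an error of mean $O(N)$, and gives its counterpart for HP (Theorem \ref{thm:var}). The error bound is uniform in the coupling, the mass and the number of deflated vectors. We also show in what sense the lowest singular vectors resemble random ones (Theorem \ref{thm:vec}).

Our second contribution is the scaling law (Theorem \ref{thm:main}). Its inequalities are stated in terms of the quark condensate $\rho=E\Tr(A^{-1})/N$. Suppose that $\rho$ is bounded below, the inverse coupling is positive and $N^{-1/2}\le m\ll1$. Then deflation starts to help at $k\asymp mN$, and stratified probing starts to help at $s\asymp m^{-2}$. Below both thresholds their combination gains nothing. The main new estimate behind this is a diffusive bound on $A^{-1}$ that holds at every positive inverse coupling (Theorem \ref{thm:diff}).

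Our tools come from statistical mechanics. Reflection positivity of lattice gauge theory is due to Osterwalder and Seiler \cite{OS}, and our handling of the signs follows the idea of Lieb \cite{Lieb}. Gaussian domination and infrared bounds originate in \cite{FSS,DLS}. The closest rigorous work is that of Salmhofer and Seiler \cite{SS}. At infinite coupling, where the gauge field can be integrated out, they combined an infrared bound with a Schwinger--Dyson identity to prove chiral long-range order. We prove the versions that we need directly for determinants.

The experiments in \cite{GSO} use Wilson--clover fermions, which we do not cover. All quantities are in lattice units, and no continuum limit is taken.

\section{The effect of the quark determinant on the inverse}
Let $\Lambda=(\mathbb Z/L\mathbb Z)^4$, where $L\ge4$ is a power of two, and let $V=L^4$, $n\ge2$ and $N=nV$. A gauge field assigns $U_{xy}=U_{yx}^H\in SU(n)$ to each link $\{x,y\}$. Using coordinates $0\le x_\mu<L$, set $\eta_{x,x+e_\mu}=(-1)^{x_1+\dots+x_{\mu-1}}$, with an extra minus sign if $x_\mu=L-1$, and set $\eta_{yx}=-\eta_{xy}$. The staggered Dirac matrix is
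\[
A=mI+D,\qquad D_{xy}=\eta_{xy}U_{xy}\ \mbox{ for neighbors }x,y,\qquad m>0 .
\]
The symbol $E$ denotes expectation over gauge fields, with density proportional to
\begin{equation}
\det(A)^2\exp\Big(\frac\beta n\sum_{\square}\Re\Tr U_\square\Big),\qquad\beta\ge0,\label{eq:measure}
\end{equation}
with respect to Haar measure. Here $U_\square$ is the product of the links around a plaquette. The symbol $\Var$ refers to the randomness of an estimator at a fixed gauge field. Constants $C$ depend only on $n$. Functions on $\Lambda$ are identified with diagonal matrices.

Let $\epsilon_x=(-1)^{x_1+\dots+x_4}$, so that $D^H=-D=\epsilon D\epsilon$. Put $G=A^{-1}$ and
\[
H=(G+G^H)/2=m(A^HA)^{-1}=mGG^H .
\]
Since $G^H=\epsilon G\epsilon$, the matrix $H$ equals $G$ on blocks between sites of equal parity and vanishes on the others. Moreover,
\begin{equation}
G_{yx}=\epsilon_x\epsilon_yG_{xy}^H,\qquad h_x:=\Tr G_{xx}=m\sum_y\|G_{xy}\|_F^2 .\label{eq:ward}
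\end{equation}

The product of the $\eta$'s is $-1$ around each plaquette and along each straight closed line. A translation or a permutation of the axes therefore changes $\eta$ only by conjugation with a diagonal sign matrix, so these are symmetries of all the expectations below. In particular $E\|G_{xy}\|_F^2=Q(x-y)$ for an even function $Q$. Write $\hat Q(p)=\sum_xe^{ip\cdot x}Q(x)$, and let $D_\ell$ be the part of $D$ on the link $\ell$. From (\ref{eq:ward}) and $GD=I-mG$,
\begin{equation}
\rho:=\frac{E\Tr G}{N}\in\Big(0,\frac1m\Big],\qquad \hat Q(0)=\frac{n\rho}m,\qquad E\Tr(GD_\ell)=\frac{n(1-m\rho)}4 .\label{eq:rho}
\end{equation}
The singular values of $A$ are $m\le\sigma_1\le\dots\le\sigma_N$, and $\nu(\lambda)$ counts those not exceeding $\lambda$.

\subsection{Reflection positivity for determinants}
A \emph{modification} $\xi$ assigns to each link $\ell=\{x,y\}$ complex numbers $\gamma_\ell$, $a_{xy}$ and $a_{yx}$. The link is \emph{trivial} if these are $1,0,0$. Let $A_\xi$ have off-diagonal blocks $\gamma_\ell D_{xy}$ and diagonal blocks $(m+\sum_ya_{xy})I$. Define
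\[
R(\xi)=E\left|\frac{\det A_\xi}{\det A}\right|^2,\qquad
w_\ell=\left\|\begin{pmatrix}1&a_{xy}\\a_{yx}&\gamma_\ell^2+a_{xy}a_{yx}\end{pmatrix}\right\|_2 .
\]
We only consider $A_\xi$ with positive definite Hermitian part, so all principal submatrices and their Schur complements are invertible.

Two opposite planes that bisect links cut $\Lambda$ into mirror halves $\Lambda_\pm$. Let $\xi^\pm$ agree with $\xi$ inside $\Lambda_\pm$, be trivial on the crossing links, and carry the complex conjugate of the mirror image in the other half.

\begin{lemma}\label{lem:rp}
If $\gamma_\ell>0$ on the crossing links, then
$R(\xi)\le\sqrt{R(\xi^+)R(\xi^-)}\,\prod_{\ell\ \mathrm{crossing}}w_\ell^{2n}$.
\end{lemma}
\begin{proof}
By symmetry, take the reflection $\vartheta:x_1\mapsto L-1-x_1$ and $\Lambda_+=\{x_1<L/2\}$. The crossing links are disjoint and the integrand is invariant under $U_{xy}\mapsto g_xU_{xy}g_y^H$, so we may set $U=I$ on them. For $x,y\in\Lambda_+$ let $U^+_{xy}=U_{xy}$ and $U^-_{xy}=U_{\vartheta x,\vartheta y}$. The exponent in (\ref{eq:measure}) becomes
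\[
\mathcal S(U^+)+\mathcal S(U^-)+\tfrac\beta n\,u^+\cdot u^- .
\]
Here $\mathcal S$ is the sum over plaquettes in $\Lambda_+$. The vector $u^\pm$ lists the real and imaginary parts of the entries of $U^\pm$ on the links within each of the slices $x_1=0$ and $x_1=L/2-1$. Let $\chi(u)$ be the coherent vectors of a bosonic Fock space, scaled so that $\langle\chi(u^-),\chi(u^+)\rangle=\exp(\frac\beta nu^+\cdot u^-)$.

For $x,y\in\Lambda_+$ we have $\eta_{\vartheta y,\vartheta x}=\eta_{xy}$, and $\eta_{x,\vartheta x}=1$ on crossing links. Let $X^\pm$ be the restriction of $A_{\xi^\pm}$ to $\Lambda_+$, evaluated at the field $U^\pm$. With $\Lambda_-$ listed in mirror order, the diagonal blocks of $A_\xi$ are $X^+$ and $(X^-)^H$, apart from the $a$'s of the crossing links.

Let $q$ be the number of indices in the two slices. Let $X_0$ be the principal submatrix of $X$ on the remaining indices, and $Y$ its $q\times q$ Schur complement. Let $\gamma,a,a'$ be the diagonal $q\times q$ matrices that list $\gamma_\ell,a_{x,\vartheta x},a_{\vartheta x,x}$. Then $\det A_\xi$ equals $\det X_0^+\,\overline{\det X_0^-}$ times
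\[
\det\begin{pmatrix}Y^++a&\gamma\\-\gamma&(Y^-)^H+a'\end{pmatrix}
=\det\gamma\,\det\left(\begin{pmatrix}Y^-\\I\end{pmatrix}^{\!H}W\begin{pmatrix}Y^+\\I\end{pmatrix}\right),
\quad W=\begin{pmatrix}\gamma^{-1}&\gamma^{-1}a\\\gamma^{-1}a'&\gamma+\gamma^{-1}aa'\end{pmatrix}.
\]
Let $f(X)$ be $\det X_0$ times the vector of $q\times q$ minors of $\binom YI$. By the Cauchy--Binet formula,
\[
\det A_\xi=f(X^-)^H\mathcal Mf(X^+),\qquad\mathcal M=\det\gamma\cdot\wedge^qW .
\]
The matrix $W$ is a direct sum of $2\times2$ blocks of determinant one. Its $q$ largest singular values are therefore the norms of these blocks, and $\|\mathcal M\|_2=\prod_{\ell\ \mathrm{crossing}}w_\ell^n$. Now set
\begin{equation}
\Phi^\pm=Z^{-1/2}\int e^{\mathcal S(U^\pm)}\,f(X^\pm)\otimes\overline{f(X^\pm)}\otimes\chi(u^\pm)\,dU^\pm,\label{eq:Phi}
\end{equation}
where $Z$ is the integral of (\ref{eq:measure}). We have shown that $R(\xi)=\langle\Phi^-,(\mathcal M\otimes\overline{\mathcal M}\otimes I)\Phi^+\rangle$. The same identity for $\xi^\pm$ reads $R(\xi^\pm)=\|\Phi^\pm\|^2$. The Cauchy--Schwarz inequality finishes the proof.
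\end{proof}

\begin{lemma}\label{lem:dom}
If all $\gamma_\ell>0$ and all $\Re a_{xy}\ge0$, then $R(\xi)\le\prod_\ell w_\ell^{2n}$.
\end{lemma}
\begin{proof}
Put $\tilde R=R/\prod_\ell w_\ell^{2n}$. Reversing or conjugating the data of a link preserves $w_\ell$, so Lemma \ref{lem:rp} gives $\tilde R(\xi)^2\le\tilde R(\xi^+)\tilde R(\xi^-)$. Consider the finitely many modifications in which each link is trivial or carries the data of some link of $\xi$, possibly reversed or conjugated. Among the maximizers of $\tilde R$ in this set, choose $\zeta$ with the fewest nontrivial links. If it has one, cut through it. Both $\zeta^+$ and $\zeta^-$ are then maximizers, and together they have fewer than twice as many nontrivial links as $\zeta$. This is a contradiction, so the maximum is $1$.
\end{proof}

\subsection{Local and infrared bounds}
Let $\omega(p)=2\sum_\mu(1-\cos p_\mu)$. It satisfies $\omega(p)\ge4|p|^2/\pi^2$ on $[-\pi,\pi]^4$.

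\begin{lemma}\label{lem:bounds}
For all $\beta\ge0$ and $m>0$ we have $\rho\le1/2$. For neighbors $x,y$, for $\lambda>0$, and for a cube $B$ of side $r\le L$,
\begin{gather}
E\,h_x^2\le8n^2,\qquad E\,h_x^2h_y^2\le8n^4,\label{eq:local}\\
E\,2^{\nu(\lambda)}\le e^{\lambda N},\label{eq:count}\\
\hat Q(p)\le\frac{n(3+m\rho)}{4\,\omega(p)}\le\frac n{\omega(p)}\qquad(p\ne0),\label{eq:ir}\\
\sum_{x',y'\in B}Q(x'-y')\le Cr^6+r^8\hat Q(0)/V .\label{eq:cube}
\end{gather}
\end{lemma}
\begin{proof}
Suppose a link has $\gamma_\ell=1$ and $a_{xy}=a_{yx}=\lambda>0$. Its $2\times2$ matrix is positive definite with determinant $1$ and trace $2+\lambda^2\le2\cosh\lambda$, so $w_\ell\le e^\lambda$.

Modify only the link $S=\{x,y\}$ in this way, with $\lambda=1/n$. Lemma \ref{lem:dom} gives $E|\det(I+G_{SS}/n)|^2\le e^2<8$. Adding an anti-Hermitian matrix to a positive definite one cannot lower the modulus of the determinant. Hence
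\[
|\det(I+G_{SS}/n)|\ge\det(I+H_{xx}/n)\det(I+H_{yy}/n)\ge(1+h_x/n)(1+h_y/n),
\]
which proves (\ref{eq:local}).

Next modify the links of a perfect matching, so that $A_\xi=A+\lambda I$. Then
\[
E\prod_i\Big(1+\frac{2m\lambda+\lambda^2}{\sigma_i^2}\Big)\le e^{\lambda N}.
\]
This implies (\ref{eq:count}), and its derivative at $\lambda=0$ gives $\rho\le1/2$.

For (\ref{eq:ir}), let $\theta_x=\cos(p\cdot x)$ and $\tau_\ell=\epsilon_x(\theta_x-\theta_y)$, which is symmetric in $x,y$. Choose $a_{xy}=a_{yx}=i\delta\tau_\ell$ and $\gamma_\ell=(1+\delta^2\tau_\ell^2)^{1/2}$. Then $w_\ell=\gamma_\ell$, and the diagonal of $A_\xi$ is $m+i\delta\omega(p)\epsilon\theta$. By (\ref{eq:ward}), $\Tr(G\epsilon\theta)$ is real and
\begin{equation}
\Tr(G\epsilon\theta G\epsilon\theta)=\sum_{x,y}\theta_x\theta_y\|G_{xy}\|_F^2 .\label{eq:second}
\end{equation}
Expand $\log\det A_\xi$ and compare the terms of order $\delta^2$ in Lemma \ref{lem:dom}. With (\ref{eq:rho}) this gives
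\[
\omega(p)^2\hat Q(p)\sum_x\theta_x^2+\frac{n(1-m\rho)}4\sum_\ell\tau_\ell^2\le n\sum_\ell\tau_\ell^2 .
\]
Since $\sum\tau_\ell^2=\omega(p)\sum\theta_x^2$, we obtain (\ref{eq:ir}).

The left side of (\ref{eq:cube}) is $V^{-1}\sum_p|\hat1_B(p)|^2\hat Q(p)$, and $p=0$ gives the last term. The momenta with $|p|>1/r$ contribute at most $Cr^2\cdot r^4$, by (\ref{eq:ir}) and Parseval's identity. The others contribute at most $nr^8V^{-1}\sum_{0<|p|\le1/r}\omega(p)^{-1}\le Cr^6$.
\end{proof}

\subsection{The range of the inverse}
By (\ref{eq:cube}), a weight $\hat Q(0)$ of order $1/m$ cannot fit in a region much smaller than $m^{-1/2}$. We now bound its spread from above. Let $|x|$ be the Euclidean distance from $0$ on the torus.

\begin{theorem}\label{thm:diff}
For all $\beta>0$ and $m>0$,
\[
\sum_x|x|^2Q(x)\le C\,(1+1/\beta)\,m^{-2}.
\]
\end{theorem}
\begin{proof}
We express the left side as the cost of twisting the links, reduce that cost to two slices, and bound it there by a commutator.

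Let $\theta$ be a real function of $x_2$ alone, and let $\|\nabla\theta\|^2$ be the sum of $(\theta_x-\theta_y)^2$ over all links. To \emph{twist} a link is to give it $a_{xy}=a_{yx}=0$ and $\gamma_\ell=\exp(-i\delta\epsilon_x(\theta_x-\theta_y)/2)$. We let $\delta\to0$ with everything else fixed. Let $R_T$ be the value of $R$ when the links within $T$ consecutive slices $x_1=\mathrm{const}$ are twisted. A shift by one slice conjugates every $\gamma_\ell$, and $A_{\bar\xi}=\epsilon A_\xi^H\epsilon$. Thus $R_T$ does not depend on the position of the slices.

If all slices are twisted, then $A_\xi=e^{-i\delta\epsilon\theta/2}(me^{i\delta\epsilon\theta}+D)e^{-i\delta\epsilon\theta/2}$. Expanding the determinant of the middle factor with (\ref{eq:ward}) and (\ref{eq:second}) gives
\begin{equation}
R_L=1-\frac{\delta^2m^2}2\sum_{x,y}(\theta_x-\theta_y)^2Q(x-y)+O(\delta^3).\label{eq:RL}
\end{equation}
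Now place $T\le L/2$ twisted slices in $\Lambda_+$, next to a cutting plane. Since $\epsilon_{\vartheta x}=-\epsilon_x$, the modification $\xi^+$ twists $2T$ consecutive slices, while $\xi^-$ is trivial. Lemma \ref{lem:rp} gives $R_T^2\le R_{2T}$, and so
\begin{equation}
R_L\ge R_2^{L/2}.\label{eq:double}
\end{equation}

To estimate $R_2$, let $\xi$ twist the slice $x_1=L/2-1$, and put $d=\sum_\ell|\gamma_\ell-1|^2\le\delta^2\|\nabla\theta\|^2/(4L)$. Then $R_2=\|\Phi^+\|^2$ in the notation of (\ref{eq:Phi}). Let $\Phi$ be the corresponding unit vector without the twist.

The twist adds $b=\sum_ju_jb_j$ to the Schur complement $Y$. Here $j$ runs over the real coordinates of the twisted links. The constant matrix $b_j$ has two nonzero entries, of modulus $|\gamma_\ell-1|$, which lie between the endpoints of the link $\ell$ of $j$. Thus $\binom YI$ is multiplied by $\exp(\sum u_jB_j)$, where $B_j=\left(\begin{smallmatrix}0&b_j\\0&0\end{smallmatrix}\right)$.

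Let $\cN_j$ be the image of $B_j$ under the derivative of the representation $g\mapsto\wedge^qg\otimes\overline{\wedge^qg}$. This map is real linear and preserves adjoints and commutators. It sends a rank one matrix of unit norm to an operator of norm at most $2$. Hence $\|\cN_j\|_2\le4|\gamma_\ell-1|$, and $[\cN_j,\cN_{j'}^H]=0$ unless the two links share a site.

The coherent vectors satisfy $c_j\chi(u)=u_j\chi(u)$, where the annihilation operators obey $[c_j,c_{j'}^H]=(n/\beta)\delta_{jj'}$. Since $\Phi$ is an integral of coherent vectors over a compact set, it lies in the domain of every polynomial in these operators. With $\cN=\sum_j\cN_j\otimes c_j$ we have $\Phi^+=e^{\cN}\Phi$. Therefore
\[
R_2=1+2\Re\langle\Phi,\cN\Phi\rangle+\tfrac12\|(\cN+\cN^H)\Phi\|^2-\tfrac12\langle\Phi,[\cN,\cN^H]\Phi\rangle+O(\delta^3).
\]
The squared norm is nonnegative and can be dropped. For real $\tau$ near $0$, the proof of Lemma \ref{lem:rp} gives $\langle\Phi,e^{\tau\cN}\Phi\rangle=E|\det(A+\tau b)/\det A|^2$. Differentiating at $\tau=0$ and using (\ref{eq:rho}),
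\[
\langle\Phi,\cN\Phi\rangle=2\Re E\Tr(Gb)=-n(1-m\rho)\,d/4 .
\]
For the commutator,
\[
\langle\Phi,[\cN,\cN^H]\Phi\rangle=\frac n\beta\sum_j\|\cN_j^H\Phi\|^2+\sum_{j,j'}\langle c_{j'}\Phi,[\cN_j,\cN_{j'}^H]c_j\Phi\rangle .
\]
Here $\|c_j\Phi\|^2$ is the mean of $u_j^+u_j^-$ in the gauge-fixed ensemble, so it is at most $1$. Each $j$ has a nonzero commutator with at most $C$ indices $j'$. The commutator term is therefore at most $C(1+1/\beta)d$, and $R_2\ge1-C(1+1/\beta)d-O(\delta^3)$.

Combining this with (\ref{eq:RL}) and (\ref{eq:double}),
\[
m^2\sum_{x,y}(\theta_x-\theta_y)^2Q(x-y)\le C(1+1/\beta)\|\nabla\theta\|^2 .
\]
Add the cases $\theta=\cos(2\pi x_2/L)$ and $\theta=\sin(2\pi x_2/L)$. The left side is at least $16m^2VL^{-2}\sum_x|x_2|^2Q(x)$, and the two values of $\|\nabla\theta\|^2$ sum to at most $4\pi^2VL^{-2}$. The other coordinates follow by symmetry.
\end{proof}

{\bf Remark 1.} Let $\beta>0$, let $\rho$ be bounded below, and let $L^{-2}\le m\ll1$. Then (\ref{eq:cube}) and Theorem \ref{thm:diff} give $\sum|x|^2Q(x)/\sum Q(x)\asymp1/m$. This is the diffusive scaling predicted in \cite{GOR,JNPZ,OV}, in the sense of second moments. We do not prove exponential decay on this scale.

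\section{The effect of deflation on variance}
Since $A^HA$ commutes with $\epsilon$, we choose orthonormal right singular vectors $v_i$ that are each supported on one parity. Deflating the $k$ lowest triplets leaves
\[
G_R=\sum_{i>k}\sigma_i^{-2}v_iv_i^HA^H=H_R-H_RD/m,\qquad H_R=m\sum_{i>k}\sigma_i^{-2}v_iv_i^H .
\]
Thus $H_R$ is the part of $G_R$ between sites of equal parity, and $0\preceq H_R\preceq H$. By (\ref{eq:local}),
\begin{equation}
\sum_l|(G_R)_{ll}|^2\le\sum_lH_{ll}^2\quad\mbox{for every }k,\qquad E\sum_lH_{ll}^2\le8nN .\label{eq:diag}
\end{equation}
We first state what takes the place of the Haar assumption.

\begin{theorem}\label{thm:vec}
Let $\beta\ge0$, $m>0$ and $K\ge1$. Let $\Omega$ be a fixed set that contains the same fraction $\alpha$ of the even sites and of the odd sites. With $i,j$ running over the singular values not exceeding $Km$,
\begin{align}
E\sum_{i,j}\sum_l|v_i(l)|^2|v_j(l)|^2&\le\frac{8nK^4(mN)^2}{N},\label{eq:ipr}\\
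E\sum_{i,j}|v_i^H1_\Omega v_j-\alpha\delta_{ij}|^2&\le\frac{K^4(mN)^2}{64\,nL^2}.\label{eq:que}
\end{align}
\end{theorem}
\begin{proof}
We have $\sum_lH_{ll}^2=\sum_{i,j=1}^Nm^2\sigma_i^{-2}\sigma_j^{-2}\sum_l|v_i(l)|^2|v_j(l)|^2$. All terms are nonnegative, and the retained ones have weight at least $K^{-4}m^{-2}$. So (\ref{eq:diag}) gives (\ref{eq:ipr}).

Let $\phi=1_\Omega-\alpha$. Its restriction to each parity has sum zero, and $\omega(p)\ge16/L^2$ for $p\ne0$. Applying (\ref{eq:ir}) to the two restrictions,
\[
E\sum_{i,j=1}^N\frac{m^2|v_i^H\phi v_j|^2}{\sigma_i^2\sigma_j^2}=E\Tr(\phi H\phi H)=\sum_{\epsilon_x=\epsilon_y}\phi_x\phi_yQ(x-y)\le\frac{nL^2}{16}\cdot\frac V4 .
\]
Dropping terms as before gives (\ref{eq:que}).
\end{proof}

{\bf Remark 2.} The inner sum in (\ref{eq:ipr}) bounds the quantity $\Delta_{ij}$ of \cite{GSO}. For Haar vectors this sum is of order $1/N$. Lemma \ref{lem:spec} shows that for $K=8/\rho$ the mean number of retained vectors is at least $\rho mN/2$. If $\rho$ is bounded below, (\ref{eq:ipr}) therefore gives the Haar order per pair. If also $m\asymp1/N$, these vectors have $\|v_i\|_4^4=O(1/N)$ and weight $\alpha+O(1/L)$ on $\Omega$, in probability.

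At a closing point of HP, the color classes are the cosets of
\[
\Gamma=\{ry:\ y_1+\dots+y_4\mbox{ even}\},\qquad r=1,2,4,\dots,L/2 .
\]
There are $s=2r^4$ of them \cite{SLO}. Denote the estimator (\ref{eq:probe}) for this coloring by $t_\Gamma$.

\begin{theorem}\label{thm:var}
For all $\beta\ge0$ and $m>0$, and every closing point of HP,
\begin{align}
E\max_k\Big|\Var t(G_R)-\sum_{i>k}\frac1{\sigma_i^2}\Big|&\le8nN,\label{eq:law1}\\
E\max_k\Big|\Var t_\Gamma(G_R)-\frac2s\sum_{i>k}\frac{m^2}{\sigma_i^4}\Big|&\le(8n+10)N.\label{eq:law2}
\end{align}
\end{theorem}
\begin{proof}
The first bound follows from (\ref{eq:var}) and (\ref{eq:diag}). For Hermitian $M$ define
\[
S_p(M)=\sum_{x,y}e^{ip\cdot(x-y)}\|M_{xy}\|_F^2=\Tr(e^{ip\cdot x}Me^{-ip\cdot x}M).
\]
The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence $0\le S_p(H_R)\le S_p(H)$ for every $k$.

Let $\Gamma^\perp$ be the group of the $s$ momenta with $e^{ip\cdot x}=1$ on $\Gamma$. All sites of $\Gamma$ are even, so $\Gamma^\perp$ contains $\bar\pi=(\pi,\pi,\pi,\pi)$, and only $H_R$ contributes to (\ref{eq:probe}). Thus
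\[
\Var t_\Gamma(G_R)=\frac1s\sum_{p\in\Gamma^\perp}S_p(H_R)-\sum_l(H_R)_{ll}^2 .
\]
The momenta $0$ and $\bar\pi$ each give $\|H_R\|_F^2/s$, which accounts for the main term. The diagonal is covered by (\ref{eq:diag}).

For the other momenta we use $ES_p(H)=\frac V2(\hat Q(p)+\hat Q(p+\bar\pi))$ and (\ref{eq:ir}). Each has the form $p=\pi j/r$ with $j\in\mathbb Z^4$ and $0<|j|_\infty\le r$. There are at most $80l^3$ vectors $j$ with $|j|_\infty=l$. Therefore
\[
\frac1s\sum_{p\in\Gamma^\perp\setminus\{0,\bar\pi\}}ES_p(H)\le\frac N{2r^4}\sum_{0<|j|_\infty\le r}\frac{r^2}{4|j|^2}\le10N .\qedhere
\]
\end{proof}

{\bf Remark 3.} Apart from a factor $1-1/N$, the main term in (\ref{eq:law1}) is the prediction of \cite{GSO} for non-Hermitian matrices. The proof uses no spectral gap at $\sigma_k$, and $k$ may be chosen after seeing the matrix.

\section{The effect of the singular spectrum}
We now estimate the main terms in Theorem \ref{thm:var}. By (\ref{eq:rho}), $E\sum_i\sigma_i^{-2}=\rho N/m$.

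\begin{lemma}\label{lem:spec}
For all $\beta\ge0$ and $m>0$,
\[
E\,\nu(8m/\rho)\ge\frac{\rho mN}2,\qquad E\sum_i\frac{m^2}{\sigma_i^4}\ge\frac{\rho^3N}{64m}.
\]
If $m\ge1/N$ and $k\ge1$, then $E\sum_{i>k}\sigma_i^{-2}\le17N^2/k$.
\end{lemma}
\begin{proof}
Jensen's inequality and (\ref{eq:count}) give $E\nu(\lambda)\le2\lambda N$. Hence
\[
E\sum_{\sigma_i>\lambda}\sigma_i^{-2}\le\int_\lambda^\infty2\tau^{-3}E\nu(\tau)\,d\tau\le\frac{4N}\lambda .
\]
For $\lambda=8m/\rho$ it follows that $E\sum_{\sigma_i\le\lambda}\sigma_i^{-2}\ge\rho N/(2m)$. Each term is at most $m^{-2}$, which gives the first claim. The Cauchy--Schwarz inequality gives $(\rho N/2m)^2\le2\lambda N\,E\sum\sigma_i^{-4}$, which is the second.

For the last claim take $\lambda=k/(4N)$. The singular values above $\lambda$ contribute at most $16N^2/k$. The others with $i>k$ contribute at most $m^{-2}E(\nu(\lambda)-k)_+\le N^22^{-k}e^{k/4}\le N^2/k$.
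\end{proof}

If $\rho$ is bounded below and $k\le\rho^3mN/128$, the main terms thus have means of order $N/m$ and $N/(ms)$. The errors in Theorem \ref{thm:var} are of lower order when $ms\to0$. In this range, no other choice of probing vectors improves the order of the variance.

\begin{corollary}\label{cor:any}
Let $\Psi$ be any $N\times s$ matrix with rows of unit norm, possibly depending on the gauge field. Then
\[
E\Var t_\Psi(G_R)\ge\frac1s\Big(\frac{\rho^3N}{64m}-\frac k{m^2}\Big)-8nN .
\]
\end{corollary}
\begin{proof}
We use the argument of Welch \cite{Wel}. Let $P=\Psi\Psi^H$. For a real vector $c$, the $s\times s$ matrix $\Psi^H\operatorname{diag}(c)\Psi$ has trace $\sum c_l$ and squared Frobenius norm $\sum c_lc_{l'}|P_{ll'}|^2$. So the matrix with entries $|P_{ll'}|^2-1/s$ is positive semidefinite. By the Schur product theorem, so is the matrix with entries $|(H_R)_{ll'}|^2$. Their trace inner product is nonnegative, and therefore
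\[
\sum_{l,l'}|P_{ll'}|^2|(G_R)_{ll'}|^2\ge\sum_{l,l'}|P_{ll'}|^2|(H_R)_{ll'}|^2\ge\frac{\|H_R\|_F^2}s\ge\frac{\|H\|_F^2-k/m^2}s .
\]
Now apply Lemma \ref{lem:spec} and (\ref{eq:diag}).
\end{proof}

\section{Synergy between deflation and probing}
Once $s$ exceeds $1/m$, the $O(N)$ terms hide the variance. To follow it further we randomize the coloring. Let $r$ divide $L$, and let $s=nr^4$. Cut $\Lambda$ into cubes of side $r$, using a grid with a uniformly random offset. In each cube, assign the $s$ colors to its $s$ indices by an independent uniform permutation. We call this \emph{stratified probing} and denote the estimator by $t_r$.

Two distinct indices share a color with probability $0$ if they lie in the same cube, and with probability $1/s$ otherwise. Let $M^{\rm off}$ keep only the entries of $M$ between different cubes. By (\ref{eq:probe}),
\begin{equation}
\Var t_r(M)=\frac1s\operatorname{avg}\|M^{\rm off}\|_F^2,\label{eq:strat}
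\end{equation}
where the average is over offsets.

A deflation of rank $k$ is any matrix $F$ of rank at most $k$ that is a function of the gauge field. This includes inexact and oblique deflation, and we do not charge for computing it. By (\ref{eq:law1}), the average of $s$ plain MC samples has mean variance $(\rho N/m+O(N))/s$. We measure the combined method against this by the ratio
\[
\cR=\frac{E\Var t_r(G-F)}{\rho N/(ms)} .
\]

\begin{theorem}\label{thm:main}
Let $\beta\ge0$ and $m>0$.
\begin{enumerate}
\item[(i)] For every deflation of rank $k$,
\[
\cR\ge1-\frac{4k}{\rho mN}-\frac{Cm\sqrt s}\rho-\frac sN .
\]
\item[(ii)] If $m\ge1/N$ and $F=G-G_R$ deflates the $k\ge1$ lowest triplets, then $\cR\le17\,mN/(\rho k)$.
\item[(iii)] If $\beta>0$ and $F=0$, then $\cR\le C(1+1/\beta)^{1/2}(\rho^2m^2s)^{-1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix the offset. Let $S$ be a union of cubes, each included independently with probability $1/2$. For any $M$, the mean of $\|1_SM1_{S^c}\|_F^2$ over $S$ is $\|M^{\rm off}\|_F^2/4$. The matrix $1_SG1_{S^c}$ has spectral norm at most $1/m$, and $1_SF1_{S^c}$ has rank at most $k$. The Eckart--Young theorem gives
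\[
\|1_S(G-F)1_{S^c}\|_F^2\ge\|1_SG1_{S^c}\|_F^2-k/m^2 .
\]
Averaging over $S$, we get $\|(G-F)^{\rm off}\|_F^2\ge\|G^{\rm off}\|_F^2-4k/m^2$. There are $V/r^4$ cubes, so (\ref{eq:cube}) gives
\[
E\|G^{\rm off}\|_F^2\ge V\hat Q(0)-CVr^2-r^4\hat Q(0).
\]
Divide by $V\hat Q(0)=\rho N/m$ and use (\ref{eq:strat}).

(ii) By (\ref{eq:strat}), $\Var t_r(G_R)\le\|G_R\|_F^2/s$. Apply Lemma \ref{lem:spec}.

(iii) Sites $x$ and $y$ fall in different cubes with probability at most $|x-y|_1/r\le2|x-y|/r$. By (\ref{eq:strat}), the Cauchy--Schwarz inequality and Theorem \ref{thm:diff},
\[
\cR\le\frac2r\,\frac{\sum|x|Q(x)}{\hat Q(0)}\le\frac2r\left(\frac{\sum|x|^2Q(x)}{\hat Q(0)}\right)^{1/2}\le\frac{C(1+1/\beta)^{1/2}}{r\sqrt{\rho m}} .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $\beta>0$. Let $m\to0$ with $m\ge N^{-1/2}$, and suppose that $\rho$ stays bounded below. If $k=o(mN)$ and $s=o(m^{-2})$, then $\liminf\cR\ge1$ for all deflations of rank $k$. If $k/(mN)\to\infty$, then $\cR\to0$ for singular vector deflation. If $m^2s\to\infty$, then $\cR\to0$ without deflation.
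\end{corollary}

{\bf Remark 4.} The condition $m\ge N^{-1/2}$ says, up to a constant, that the lattice is at least as large as the range $m^{-1/2}$. It is used only to ensure $s/N\to0$. There is no conflict with the factor of 60 in \cite{GSO}, which was measured at fixed mass and volume and for another operator. The corollary shows that in our ensemble such a gain cannot persist with fixed $k$ and $s$.

{\bf Remark 5.} The threshold $m^{-2}$ is proved for stratified probing. For HP itself we prove less: when $\rho$ is bounded below, Corollary \ref{cor:any} limits the gain to a bounded factor for $k=o(mN)$ and $s=o(1/m)$.

\section{Application to strongly coupled ensembles}
A lower bound on $\rho$ as $m\to0$ expresses the breaking of chiral symmetry, which is expected in QCD at low temperature. To show that this hypothesis can be met in our ensemble, we verify it at strong coupling by the scheme of \cite{SS}.

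\begin{proposition}\label{prop:cond}
For each $n\ge3$ there are $L_0$ and $\rho_0>0$ such that $\rho\ge\rho_0$ whenever $0\le\beta\le n^2/1000$, $L\ge L_0$ and $1/N\le m\le1$.
\end{proposition}
\begin{proof}
We bound $Q_1=Q(e_1)$ from both sides. Let $J=1-\omega/8$. The function $(J+\frac12)^2$ is the Fourier transform of a nonnegative function that equals $1/8$ at the eight neighbors of the origin. Hence $Q_1\le V^{-1}\sum_p(J+\frac12)^2\hat Q(p)$. As $L\to\infty$,
\[
\frac1V\sum_{p\ne0}\frac{(J+\frac12)^2}{1-J}=\frac1V\sum_{p\ne0}\Big(\frac{9/4}{1-J}-2-J\Big)\longrightarrow\frac94g-2<0.79 .
\]
Here $g=1.2394\ldots$ is the expected number of visits of simple random walk on $\mathbb Z^4$ to its starting point \cite[\S5.9]{Fin}. Since $\hat Q(0)/V\le n^2\rho$, the first bound in (\ref{eq:ir}) gives, for large $L$,
\begin{equation}
Q_1\le0.075\,n+C\rho .\label{eq:Q1}
\end{equation}

For the other direction, fix a link and write $X=D_{xy}G_{yx}=X_1+iX_2$ with $X_1,X_2$ Hermitian. Then $E\|X\|_F^2=Q_1$, and $E\Tr X_1=n(1-m\rho)/8$ by (\ref{eq:rho}). Put $P=G_{xx}$ and $P'=D_{xy}G_{yy}D_{xy}^H$, both positive definite.

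For traceless Hermitian $T$, differentiate along $U_{xy}\mapsto e^{i\tau T}U_{xy}$. The derivative of $X$ is $i(TX-XTX-P'TP)$. The derivative of the logarithm of (\ref{eq:measure}) is $-4\Tr(TX_2)-\frac\beta n\Tr(TK)$. Here $K$ is a Hermitian matrix that comes from the six plaquettes containing the link, and $\|K\|_2\le6$. By the invariance of Haar measure, applied to the function $\Tr(TX_2)$,
\[
E\Re\Tr(T^2X-TXTX-TP'TP)=E\Big[4(\Tr TX_2)^2+\tfrac\beta n\Tr(TX_2)\Tr(TK)\Big].
\]
Sum over an orthonormal basis of such $T$, using
\[
\sum T^2=(n-\tfrac1n)I,\qquad\sum\Tr(TYTY')=\Tr Y\Tr Y'-\tfrac1n\Tr(YY').
\]
These identities give $\sum\Tr(TP'TP)\le h_xh_y$ and $\Re\sum\Tr(TXTX)\le(n-\frac1n)\|X_1\|_F^2+\frac1n\|X_2\|_F^2$. Therefore
\[
(n-\tfrac1n)E\Tr X_1\le E\Big[(n-\tfrac1n)\|X_1\|_F^2+(4+\tfrac1n)\|X_2\|_F^2+h_xh_y+\tfrac{6\beta}{\sqrt n}\|X_2\|_F\Big].
\]
For $n\ge3$ we have $(4+\frac1n)/(n-\frac1n)\le13/8$ and $6\beta/(n^2-1)\le0.007$. By H\"older's inequality and (\ref{eq:local}),
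\[
Eh_xh_y\le\big(E\sqrt{h_xh_y}\big)^{2/3}\big(Eh_x^2h_y^2\big)^{1/3}\le C\rho^{2/3}.
\]
Dividing by $n-\frac1n$ and inserting (\ref{eq:Q1}),
\[
\frac n8\le\frac{13}8Q_1+0.007\sqrt{nQ_1}+C\rho^{2/3}\le0.124\,n+C\rho^{1/2}.
\]
This bounds $\rho$ from below.
\end{proof}

For $n\ge3$ and $0<\beta\le n^2/1000$, Remarks 1 and 2 and Corollary \ref{cor:sharp} therefore hold for large $L$ and $1/N\le m\le1$ with no hypothesis on $\rho$.

\section{Conclusion}
We have analyzed deflation and probing under the distribution of a lattice gauge theory with two dynamical staggered fields. At every coupling, the singular values determine the variance of the deflated Hutchinson estimator, and of deflated HP at its closing points, up to an error of mean $O(N)$. No assumption on the singular vectors is needed, because the quark determinant supplies the required control.

With a nonzero condensate, $\beta>0$ and $m\ge N^{-1/2}$, an asymptotic gain from deflation and stratified probing requires rank of order $mN$ or of order $m^{-2}$ colors. Exceeding either threshold by a large factor gives a large gain. The first threshold supports the use of compressed deflation spaces whose rank grows with the volume \cite{Lus,RSO}. The second is the square root of what worst-case decay bounds suggest.

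We leave open the corresponding results for Wilson--clover fermions, for traces with operator insertions, and for HP with more than $1/m$ colors.

\end{document}
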